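# Arbitrary Optimal Schedules in a Hazardous Inspection Model with Hidden Wear

Claude

*Autonomous unpublished manuscript*

**Abstract.** We divide the fully functional state of Butler's hazardous inspection model into hidden stages of wear and maximize expected lifetime over an infinite horizon. In one explicit, stochastically monotone model with three stages, every infinite inspection schedule is the unique optimum for some initial distribution. No model with two stages has this property. With 24 stages, the set of elapsed times after an initial inspection at which it pays to inspect can also be made arbitrary by the choice of initial distribution. Models in which every schedule can be optimal come arbitrarily close to Butler's model exactly where his four parameter cases meet.

## 1. Introduction

This paper concerns a device which is at first sound, then becomes impaired, and finally fails. Only an inspection reveals impairment, and a detected impairment can be treated. Inspecting a sound device, however, makes it more likely to become impaired. Butler [4] found the policies which maximize the expected life of such a device. As the time since the last inspection grows, the optimal action changes at most once. Hence a device which has just passed an inspection should be inspected at equal intervals or never again.

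In that model all sound devices are alike. One would like to let a sound device accumulate wear which the inspection cannot see, as tissue exposed to X-rays may accumulate damage before a tumor appears. We ask how much of Butler's structure survives. Inspection will still detect impairment perfectly, wear will be irreversible, and the horizon will be infinite. The prior distribution of wear is part of the data.

We show that with three stages of wear there is no restriction at all on the optimal schedule. In a single model, satisfying the usual stochastic monotonicity conditions, every sequence of decisions is uniquely optimal for some prior (Theorem 1). Three is the least number of stages for which this can happen (Theorem 2). With 24 stages, Butler's single change of action can be replaced by any pattern of changes (Theorem 3). We also determine which of Butler's models are limits of models in which every schedule can be optimal (Theorem 4).

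Earlier work on inspection has mainly sought positive structural results. Wattanapanom and Shaw [10] compute schedules when each test raises the failure rate. Ross [8] and Rosenfield [7] give conditions under which inspection and repair policies have few regions. In the related problem of searching for a target which moves between two sites, Li [5] has recently proved that threshold policies are always optimal.

Our methods draw on other fields. Boldrin and Montrucchio [3] use quadratic penalties to make prescribed dynamics optimal in growth models. They are free to design the objective, whereas here it must be the expected life. The encoding of a word by a real number goes back, for probabilistic automata, to Rabin [6]. The identity behind Theorem 1 expresses the self-affinity of the parabola (see [1]). Turakainen [9] showed how stochastic matrices can simulate signed linear systems, and Bell [2] gave a variant which preserves triangularity. Lemma 2 is a simulation of this kind which also respects monotonicity and the lifetime objective. We know of no earlier result showing that optimal hazardous inspection policies can be arbitrary.

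## 2. The Model

The true states are as follows.

| True state | Description |
|---|---|
| $1,\dots,m$ | sound, in increasing stages of wear |
| UP | undetected partial failure |
| DP | detected partial failure |
| F | failed |

In each period the action is $a=1$ (inspect) or $a=0$ (do not inspect). Under action $a$, stage $i$ moves to stage $j$ with probability $R_a(i,j)$, and to UP with probability $\alpha_a(i)=1-\sum_jR_a(i,j)$. The matrices $R_a$ are upper triangular, with diagonal entries less than one.

The other transitions are those of [4]. State UP moves to F with probability $\beta$. Otherwise it stays in UP if $a=0$ and moves to DP if $a=1$. State DP moves to F with probability $\gamma$ and otherwise stays in DP. We assume $0<\gamma<\beta<1$, and there are no secondary failures ($\delta=1$ in [4]). The observer sees only whether the device is in DP, in F, or in neither. Butler's model is the case $m=1$, with impairment probabilities $0<\alpha_0<\alpha_1<1$.

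Put $S_a(i,k)=\sum_{j\le k}R_a(i,j)$. We call the model *monotone* if it has the following two features.

1. A more worn device deteriorates at least as fast: $S_a(i,k)$ is non-increasing in $i$.
2. Inspection is hazardous in every stage: $S_1(i,k)\le S_0(i,k)$ and $\alpha_1(i)>\alpha_0(i)>0$.

In period 0 the device is sound and is inspected. The *prior* $p$ is the distribution of its stage at that time. Actions are irrelevant once DP or F is reached, so a policy amounts to a *schedule* $w=w_1w_2\cdots$ of zeros and ones. Randomized policies are mixtures of schedules. Juxtaposition of words denotes concatenation.

Let $V(p,w)$ be the expected life, counting period 0. A schedule is *uniquely optimal* if it is the only maximizer of $V(p,\cdot)$. For $s\ge1$ define
$$D(s)=\max_wV(p,0^{s-1}1w)-\max_wV(p,0^sw).$$
Up to a positive factor this is Butler's $D(s)$. If the device reaches period $s$ without a further inspection, it is strictly better to inspect when $D(s)>0$ and strictly better to wait when $D(s)<0$.

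Throughout we write
$$\lambda=(\beta-\gamma)/\gamma,\qquad b_0=1-\beta,\qquad b_1=0,$$
and we let $z$ be the bounded solution of $z(aw)=1+b_az(w)$. Note that $z(1w)=1$. Put $v=-\lambda z$.

**Proposition 1.** The equations
$$u_i(aw)=1+\sum_jR_a(i,j)u_j(w)+\alpha_a(i)v(w)\tag{1}$$
have exactly one bounded solution, and
$$V(p,w)=1/\gamma+\sum_ip_iu_i(1w).\tag{2}$$
Moreover $V$ is jointly continuous in $p$, the model parameters, and $w$ (in the product topology).

*Proof.* Restrict the two transition matrices to the sound stages and UP. Their entrywise maximum is triangular with diagonal entries less than one. Hence products of $n$ of these matrices tend to zero geometrically, uniformly in the schedule and locally uniformly in the parameters.

Let $N_S,N_U,N_D$ be the expected numbers of periods spent sound, in UP, and in DP. They are finite. Failure is certain, so $\beta N_U+\gamma N_D=1$, and
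$$N_S+N_U+N_D=1/\gamma+N_S-\lambda N_U .$$
Under the action sequence $w$, the quantity $N_S-\lambda N_U$ equals $v(w)$ for a device starting in UP. Let $u_i(w)$ be its value for a device starting in stage $i$. This gives (2), and conditioning on the first transition gives (1). Boundedness, uniqueness and continuity follow from the geometric decay. □

## 3. Preliminary Analysis

This section contains two lemmas. The first restricts optimal schedules when $m=2$, and the second constructs models with prescribed lifetime functions. Theorem 1 depends on neither.

Suppose $m=2$, and write $U(w)=(u_1(1w),u_2(1w))^T$. Let $W$ be a finite word ending in 1. Since $v(1w)=-\lambda$, iteration of (1) gives
$$U(Ww)=\text{constant}+T_WU(w).$$
Here $T_W$ is a product of one factor $R_0$ for each zero of $W$ and one factor $R_1$ for each one. Thus if $W_0\ne W_1$ both end in 1 and are rearrangements of each other, then
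$$U(W_iw)=\begin{pmatrix}g_i\\h_i\end{pmatrix}+\begin{pmatrix}l&c_i\\0&k\end{pmatrix}U(w),\qquad i=0,1,\tag{3}$$
with $c_i\ge0$ and $0\le k,l<1$. Put $\rho=g_1-g_0$, $\sigma=h_1-h_0$ and $\kappa=c_1-c_0$. We label the two words so that $\sigma\ge0$.

**Lemma 1.** Suppose that $\sigma=0$, or $k\ge l$, or $\kappa\ge0$. Let $i_1,i_2,\dots$ be a periodic, non-constant sequence of zeros and ones. There is an $N$, independent of the prior, such that no uniquely optimal schedule contains the block $1W_{i_1}\cdots W_{i_N}$.

*Proof.* Suppose that $EW_{i_1}\cdots W_{i_N}w$ is uniquely optimal for $p$, where $E$ ends in 1 and $N$ is large. Define non-negative numbers $L_t,K_t$ by
$$(L_1,K_1)=pT_E,\qquad (L_{t+1},K_{t+1})=(lL_t,\;c_{i_t}L_t+kK_t).$$
For $1\le t\le N+1$ let $Y_t$ be the second coordinate of $U(W_{i_t}\cdots W_{i_N}w)$. Then $Y_t=h_{i_t}+kY_{t+1}$ for $t\le N$, and $|Y_t|$ has a bound depending only on the model.

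By (3), the gain from using $W_1$ rather than $W_0$ as the $t$-th word is $\sigma K_t+(\rho+\kappa Y_{t+1})L_t$. It must be positive when $i_t=1$ and negative when $i_t=0$. If $L_2=0$, the gain is non-negative for all $t\ge2$, which is impossible. Hence $l>0$ and every $L_t>0$. With $r_t=K_t/L_t$, the quantity
$$H_t=\rho+\sigma r_t+\kappa Y_{t+1}$$
is positive when $i_t=1$ and negative when $i_t=0$. In particular it is not monotone in $t$.

*Case 1: $\sigma=0$.* Here $Y_t-Y_{t+1}=k(Y_{t+1}-Y_{t+2})$. So $Y_t$, and therefore $H_t$, is monotone, a contradiction.

*Case 2: $\sigma>0$, $k\ge l$.* Here $r_{t+1}\ge r_t+c_{i_t}/l$. If $c_0=c_1=0$, then $\kappa=0$ and $H_t$ is monotone. Otherwise $r_t\ge\sum_{j<t}c_{i_j}/l$, and this sum tends to infinity. Then $H_t>0$ beyond an index which does not depend on $p$, $E$, $w$ or $N$. For large $N$ either alternative is a contradiction.

*Case 3: $\sigma>0$, $k<l$, $\kappa\ge0$.* Put $Y^{(i)}=h_i/(1-k)$ and $r^{(i)}=c_i/(l-k)$. Then $r^{(0)}\le r^{(1)}$, and $r_{j+1}$ lies between $r_j$ and $r^{(i_j)}$. Fix $t<t'$ with $(i_t,i_{t+1})=(1,0)$ and $(i_{t'},i_{t'+1})=(0,1)$.

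We have
$$Y_j=Y^{(0)}+\sigma\sum_{n=j}^Nk^{n-j}i_n+k^{N+1-j}\bigl(Y_{N+1}-Y^{(0)}\bigr).$$
For large $N$, both $Y_{t+2}$ and $Y_{t'+2}$ therefore lie in $[Y^{(0)},Y^{(1)}]$. This is immediate if $k=0$. If $k>0$, they converge, uniformly in $w$, to interior points of the interval. It follows that
$$Y_{t+1}\le Y_{t+2},\qquad Y_{t'+1}\ge Y_{t'+2}.$$

Now $H_t>H_{t+1}$ forces $r_t>r_{t+1}$, and so $r_t>r^{(1)}$. Consequently $r_j\ge r^{(0)}$ for all $j\ge t$, which gives $r_{t'}\ge r_{t'+1}$. Thus $H_{t'}\ge H_{t'+1}$, contradicting $H_{t'}<0<H_{t'+1}$. □

An *$\varepsilon$-refinement* of Butler's model $(\alpha_0,\alpha_1,\beta,\gamma)$ is a model with any number of stages which has the same $\beta$ and $\gamma$ and satisfies $|\alpha_a(i)-\alpha_a|<\varepsilon$ for all $i$ and $a$.

**Lemma 2.** Let $0<\gamma<\beta<1$, $\alpha_0=\gamma$, $\alpha_1=\gamma/\beta$ and $\varepsilon>0$. Let $f_1,\dots,f_d$ be bounded functions on schedules, with $f_d\equiv1$, and put $\tau=(1-\alpha_1)/(28d^2)$. Suppose that for $i<d$,
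$$f_i(aw)=\sum_{j\ge i}M_a(i,j)f_j(w),\qquad 0\le M_1(i,i)\le M_0(i,i)\le\tau,$$
the other coefficients being arbitrary real numbers. Then there is a monotone $\varepsilon$-refinement with $2d+2$ stages which has the following property. For each linear combination $f$ of the $f_i$, there are a prior $p$ and constants $c>0$ and $c'$ such that
$$V(p,w)=cf(1w)+c'\qquad\text{for all }w.$$

*Proof.* **Step 1: the last two stages.** Call them $B$ and $C$. Choose $0<\nu<\min(1,\varepsilon/2)$ with $(1+\nu)\alpha_1<1$, and use these transitions.

| | $B$ | $C$ | UP |
|---|---|---|---|
| $B$ | $1-\alpha_a$ | $\nu\alpha_a$ | $(1-\nu)\alpha_a$ |
| $C$ | $0$ | $1-(1+\nu)\alpha_a$ | $(1+\nu)\alpha_a$ |

The average $\bar u=(u_B+u_C)/2$ satisfies $\bar u(aw)=1+(1-\alpha_a)\bar u(w)+\alpha_av(w)$. So does $z$, because $1+\lambda=1/\alpha_1$ and $b_a=1-\alpha_a/\alpha_1$. Hence $\bar u=z$. With $h=u_B-u_C$ and $g=u_C-v$, we obtain
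$$z=u_B-h/2=\alpha_1(g+h/2),\qquad h(aw)=(1-\alpha_a)h(w)+2\nu\alpha_ag(w).\tag{4}$$

**Step 2: transitions among the first $2d$ stages.** Multiplying each $f_i$ by $\mu^{d-i}$ multiplies $M_a(i,j)$ by $\mu^{j-i}$. Taking $\mu>0$ small, we may assume that every $|M_a(i,j)|\le\tau$. Put $M_a(d,d)=0$, $\phi_d=1-z$, and $\phi_i=f_i$ for $i<d$. Then for all $i\le d$,
$$\phi_i(aw)=\sum_{j\ge i}M_a(i,j)\phi_j(w)+q_a(i)z(w),$$
where $q_a(d)=-b_a$ and $q_a(i)=M_a(i,d)$ for $i<d$.

Stages $2i-1$ and $2i$ form *pair $i$*. For $r$ in pair $i$, put $\omega_r=(-1)^{r+1}$, $\psi_r=\omega_r\phi_i$, and
$$t_a(r)=(2-a)(2d+2-r)\tau .$$
Define $R_a(r,r)=M_a(i,i)$, and
$$R_a(r,r')=t_a(r)+\tfrac12\omega_r\omega_{r'}M_a(i,j)\qquad\text{for $r'$ in pair }j>i.$$
All other entries among the first $2d$ stages are zero. Since $t_a(r)\ge2\tau$, the entries are non-negative. Also
$$S_a(r,2d)\le 2d(4d+3)\tau\le(1-\alpha_1)/2.\tag{5}$$
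The terms $t_a(r)$ cancel within each pair, so
$$\psi_r(aw)=\sum_{r'\le2d}R_a(r,r')\psi_{r'}(w)+\omega_rq_a(i)z(w).\tag{6}$$

**Step 3: completing the rows.** Let $\chi_r=3^{-r}h+\zeta\psi_r$. By (4) and (6),
$$\chi_r(aw)=\sum_{r'\le2d}R_a(r,r')\chi_{r'}(w)+A_a(r)h(w)+A'_a(r)g(w),\tag{7}$$
where
$$A_a(r)=3^{-r}(1-\alpha_a)-\sum_{r'\le 2d}R_a(r,r')3^{-r'}+\tfrac12\zeta\alpha_1\omega_rq_a(i),$$
$$A'_a(r)=2\nu\alpha_a3^{-r}+\zeta\alpha_1\omega_rq_a(i).$$
When $\zeta=0$, (5) shows that $A_a(r)$ lies between $3^{-r}(1-\alpha_a)/2$ and $3^{-r}(1-\alpha_a)$. Thus $A_a(r)$ and $A'_a(r)$ are positive and strictly decreasing in $r$. Fix $\zeta>0$ so small that this remains true.

From stage $r\le2d$, let the probabilities of moving to $B$, $C$ and UP be, respectively,
$$1-\alpha_a-S_a(r,2d)+\eta A_a(r),\qquad \nu\alpha_a-\eta A_a(r)+\eta A'_a(r),\qquad(1-\nu)\alpha_a-\eta A'_a(r).$$
Each row sums to one. For small $\eta\in(0,1)$ these three numbers are positive, and the model is an $\varepsilon$-refinement. By (7), the functions $u_B+\eta\chi_r$ satisfy (1). Therefore
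$$u_r=u_B+\eta\chi_r,\qquad r\le2d.\tag{8}$$

**Step 4: monotonicity.** Consider first the columns $1,\dots,2d$. There $R_0\ge R_1$ entrywise, since $t_0(r)-t_1(r)\ge2\tau$ and $M_0(i,i)\ge M_1(i,i)$.

For $r<2d$ we have $t_a(r)-t_a(r+1)\ge\tau$. So each entry of row $r$ which lies in a later pair is at least as large as every entry of row $r+1$ in these columns. If $r$ and $r+1$ form a pair, their diagonal entries are equal, and that of row $r$ comes first. Hence $S_a(r,k)\ge S_a(r+1,k)$ for $k\le2d$.

The remaining partial sums are
$$S_a(r,B)=1-\alpha_a+\eta A_a(r),\qquad S_a(r,C)=1-(1-\nu)\alpha_a+\eta A'_a(r).$$
They decrease in $r$ and exceed those of row $B$, which exceed those of row $C$. For small $\eta$ they are strictly smaller for $a=1$ than for $a=0$. Rows $B$ and $C$ plainly have feature 2, so the model is monotone.

**Step 5: the prior.** Write $f=\sum_{i<d}\xi_i\phi_i+\xi_d$. Both $\phi_i$ and $-\phi_i$ occur among the $\psi_r$. We can therefore choose $p_1,\dots,p_{2d}\ge0$, with sum at most $1/4$, so that $\sum_rp_r\psi_r=c_0(f-\xi_d)$ for some $c_0>0$. Put
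$$p_C=\tfrac12+\eta\sum_{r\le2d}3^{-r}p_r,$$
and give the remaining mass to $B$. By (4) and (8), the $p$-average of the functions $u_i$ is $z+\eta\zeta c_0(f-\xi_d)$. Since $z(1w)=1$, the result follows from (2). □

## 4. Determination of Optimal Inspection Policies

We first exhibit the model with three stages. Let $\beta=.75$ and $\gamma=.3$, and let the transitions from stages $1,2,3$ to the states $1,2,3$, UP be
$$\underset{\text{do not inspect}}{\begin{pmatrix}.16&.62&.132&.088\\0&.7&.15&.15\\0&0&.4&.6\end{pmatrix}},\qquad\underset{\text{inspect}}{\begin{pmatrix}.04&.66&.208&.092\\0&.6&.2&.2\\0&0&.2&.8\end{pmatrix}}.\tag{9}$$
Comparison of partial row sums shows that this model is monotone. Both matrices are even totally positive of order two, that is, all their $2\times2$ minors are non-negative.

**Theorem 1.** In the model (9), every schedule is uniquely optimal for some prior.

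*Proof.* Let $k_0=.4$ and $k_1=.2$, and define
$$x(w)=1+k_{w_1}+k_{w_1}k_{w_2}+\cdots .$$
Then $x(aw)=1+k_ax(w)$ and $5/4\le x\le5/3$. For any $w$ and $w'$ we have $x(1w)\le4/3<3/2\le x(0w')$. Removing the common initial segment of two schedules now shows that $x$ is one-to-one.

Here $v=-1.5z$, $z(0w)=1+.25z(w)$, and $z(1w)=1$. We claim that
$$u_1=-\tfrac18x^2+\tfrac{33}8x-3z,\qquad u_2=\tfrac52x-\tfrac32z,\qquad u_3=-5x+6z.$$
When these functions are substituted in (1), both sides reduce to the following expressions, with $x=x(w)$ and $z=z(w)$.

| | $a=0$ | $a=1$ |
|---|---|---|
| $i=1$ | $1+1.55x-.02x^2-.75z$ | $1+.775x-.005x^2$ |
| $i=2$ | $1+x-.375z$ | $1+.5x$ |
| $i=3$ | $1-2x+1.5z$ | $1-x$ |

The claim follows from the uniqueness in Proposition 1.

For $5/4\le\xi\le5/3$ take the prior
$$p=\Bigl(\frac12,\ \frac3{40}+\frac{\xi}{300},\ \frac{17}{40}-\frac{\xi}{300}\Bigr).$$
Equation (2) and the last column of the table give
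$$V(p,w)=\frac{13}3+\frac{\xi^2-(x(w)-\xi)^2}{400}.\tag{10}$$
Given a schedule $w^*$, choose $\xi=x(w^*)$. Then $w^*$ is the only maximizer of (10). □

Any finite part of this conclusion survives small changes in the numbers (9).

**Corollary 1.** For each $n$, the model (9) has a neighborhood among three-stage models with the following property. In every model of the neighborhood, each of the $2^n$ words of length $n$ begins all optimal schedules for some non-empty open set of priors.

*Proof.* Extend the word to a schedule and take the prior of Theorem 1. The schedules which do not begin with the word form a compact set, so they fall short of the optimum by a positive margin. By continuity the margin persists for nearby models and priors. Intersect the $2^n$ neighborhoods of (9) so obtained. □

We next show that three stages are necessary. Let
$$Z=101\,011\,011\,101 .$$
This word prescribes inspections at successive intervals $1,2,2,1,2,1,1,2$.

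**Theorem 2.**

i) For every model with $m\le2$, monotone or not, there is an $n$ such that no schedule containing the block $Z^n$ is uniquely optimal for any prior.

ii) The schedule $ZZZ\cdots$ is not uniquely optimal for any model with $m\le2$ and any prior. With probability one, the same is true of a schedule chosen by fair coin tosses.

*Proof.* By adding an unused stage we may assume $m=2$. Take $\{W_0,W_1\}=\{101,011\}$. Then $Z^n$ is a concatenation of these words in a periodic, non-constant pattern, and $Z^{n+1}$ contains $1Z^n$. So Lemma 1 proves (i) unless $\sigma>0$, $k<l$ and $\kappa<0$.

In that case use the words $W_0'=W_0W_1$ and $W_1'=W_1W_0$, which alternate in $Z^n$. By (3), their parameters are
$$\sigma'=(h_1+kh_0)-(h_0+kh_1)=(1-k)\sigma>0,$$
$$\kappa'=(lc_0+kc_1)-(lc_1+kc_0)=(k-l)\kappa>0.$$
Lemma 1 applies to this pair, and (i) follows. The schedules in (ii) contain $Z^n$ for every $n$, the random one almost surely. □

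Theorem 1 concerns the sequence of actions actually taken. Theorems 3–5 of [4] describe the optimal action as a function of the time $s$ since the last inspection. That function can be arbitrary as well.

**Theorem 3.** Let $0<\gamma<\beta<1$ and $\varepsilon>0$. Butler's model with $\alpha_0=\gamma$ and $\alpha_1=\gamma/\beta$ has a monotone $\varepsilon$-refinement with 24 stages in which

i) every schedule is uniquely optimal for some prior;

ii) for every set $I\subseteq\{1,2,\dots\}$ there is a prior such that $D(s)>0$ for $s\in I$ and $D(s)<0$ for $s\notin I$.

*Proof.* Take $d=11$ in Lemma 2, and let $\theta=\min(\tau,1/10)$. Put $y(w)=\sum_{n\ge1}w_n\theta^n$, which is one-to-one. Put $e(w)=\theta^s$ if the first 1 of $w$ is in position $s$, and $e(00\cdots)=0$. Then
$$y(aw)=\theta(a+y(w)),\qquad e(0w)=\theta e(w),\qquad e(1w)=\theta .$$
Expand in powers of $\xi$:
$$J_\xi=\tfrac14e^4-(y-\xi e+e^2)^2=P_0+\xi P_1+\xi^2P_2 .$$
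Each $P_j$ is a linear combination of $ye,ye^2,e^2,e^3,e^4,y^2$. Define $G_j(aw)=P_j(w)$ for $a=0,1$.

The eleven functions
$$G_0,\ G_1,\ G_2,\ ye,\ ye^2,\ e^2,\ e^3,\ e^4,\ y^2,\ y,\ 1$$
satisfy the hypotheses of Lemma 2 in this order. Indeed, the diagonal coefficients of the $G_j$ are zero. A monomial of degree $n$ containing $e$ is multiplied by $\theta^n$ when $a=0$, and becomes a combination of $y$ and 1 when $a=1$. The diagonal coefficients of $y^2$ and $y$ are $\theta^2$ and $\theta$ under both actions. We use the model supplied by the lemma.

(i) Given $w^*$, take $f=-(y-\theta-\theta y(w^*))^2$. Then $f(1w)=-\theta^2(y(w)-y(w^*))^2$, whose only maximizer is $w^*$.

(ii) Put $y_I=\sum_{n\in I}\theta^n$ and $\xi=1+y_I$. Take $f=G_0+\xi G_1+\xi^2G_2$, so that $f(1w)=J_\xi(w)$. We have $J_\xi(00\cdots)=0$ and
$$J_\xi(0^{s-1}1w)=\theta^{2s}\Bigl[\tfrac14\theta^{2s}-\bigl(y(w)-y_I+\theta^s\bigr)^2\Bigr].$$
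Let $\Phi(s)$ be the maximum of this expression over $w$, and put $\Phi(\infty)=0$. Then $D(s)$ has the sign of
$$\Phi(s)-\sup_{s<t\le\infty}\Phi(t).$$
Note that $\Phi(t)\le\theta^{4t}/4$ for every finite $t$.

*Case 1: $s\in I$.* Let $w$ be the indicator sequence of $I\setminus\{s\}$. The square vanishes, so $\Phi(s)=\theta^{4s}/4$. Hence $D(s)>0$.

*Case 2: $s\notin I$.* For any $w$ we have $y(w)-y_I+\theta^s=\sum_nd_n\theta^n$, where the $d_n$ are integers, $|d_n|\le2$ and $d_s\ge1$. The first non-zero coefficient has index at most $s$. The absolute value of the sum is therefore at least
$$\theta^s\Bigl(1-\frac{2\theta}{1-\theta}\Bigr)\ge\tfrac79\theta^s .$$
Hence $\Phi(s)<0=\Phi(\infty)$, and $D(s)<0$. □

Butler's four cases are determined by the signs of $\alpha_0-\alpha_1\beta$ and $\gamma-\alpha_1\beta$. Theorem 3 refines the models at which all four meet. No other model of his can be refined in this way.

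**Theorem 4.** Consider Butler's model with $0<\alpha_0<\alpha_1<1$ and $0<\gamma<\beta<1$.

i) If $\alpha_0=\gamma=\alpha_1\beta$, then for every $\varepsilon>0$ there is a monotone $\varepsilon$-refinement in which every schedule is uniquely optimal for some prior.

ii) Otherwise there are an $\varepsilon>0$ and a schedule which is not optimal for any $\varepsilon$-refinement and any prior.

*Proof.* Part (i) is contained in Theorem 3.

For (ii), let $u^\circ$ solve (1) for Butler's model. In an $\varepsilon$-refinement with $\varepsilon<\alpha_0$, the differences $\Delta_i=u_i-u^\circ$ satisfy
$$\Delta_i(aw)=\sum_jR_a(i,j)\Delta_j(w)+(\alpha_a-\alpha_a(i))\,(u^\circ(w)-v(w)).$$
The row sums of $R_a$ are at most $1-\alpha_0+\varepsilon$. Hence
$$|\Delta_i|\le\frac{\varepsilon}{\alpha_0-\varepsilon}\,\sup|u^\circ-v| .$$
If $u^\circ(1w)$ is not constant, some schedule is strictly suboptimal in Butler's model. By (2) it remains so in all $\varepsilon$-refinements when $\varepsilon$ is small.

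Suppose then that $g(w)=u^\circ(1w)-1=(1-\alpha_1)u^\circ(w)+\alpha_1v(w)$ is constant. From (1),
$$g(aw)=1-\alpha_1\beta/\gamma+(1-\alpha_a)g(w)+(1-a)(\alpha_0-\alpha_1\beta)v(w).$$
Since $v$ is not constant, $\alpha_0=\alpha_1\beta$. Then $\alpha_0g=1-\alpha_1\beta/\gamma=\alpha_1g$. So $g=0$ and $\gamma=\alpha_1\beta$, which is the case treated in (i). □

## 5. Conclusions

The possible optimal schedules depend sharply on the number of stages of wear. With one stage, equal spacing or no inspection is optimal. With two stages, each model excludes some finite pattern from all its uniquely optimal schedules. With three stages nothing is excluded, even under monotonicity and total positivity of order two. Any extension of Butler's theorems to hidden wear must therefore use further hypotheses, or restrict the prior.

The examples share one mechanism. For a suitable mixture of the late stages, the harm done by an inspection exactly offsets its benefit. The choice is then settled by the early stages, which the device leaves quickly, and their contribution can be made a quadratic penalty such as (10).

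For this reason the differences in expected life are small, and our results concern exactly optimal policies. They do not say that simple policies perform badly. The constructions also use exact relations among the parameters, although Corollary 1 shows that patterns of any fixed length persist without them.

Two questions remain open. We do not know the least number of stages for which part (ii) of Theorem 3 can hold. Our examples also allow the device to skip stages, and we do not know whether arbitrary schedules can occur when it must pass through every stage.
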